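# When Is Agnostic Active Learning Better Than Passive Learning? Sharp Leading Terms for Every Finite Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke (2025) proved that in agnostic binary classification, active learning lowers the leading term of the label complexity by a factor of the best-in-class risk $\beta$, for every nontrivial VC class. We determine how far this phenomenon extends. For **every loss** on finite sets of predictions and labels, and **every class** of finite Natarajan dimension, we find the leading terms of both the passive and the active complexity, up to constants that depend only on the loss. Predictors may be randomized, and $\beta$, the failure probability and the ratio $\varepsilon/\beta$ are assumed to lie below a loss-dependent constant. For excess risk $\varepsilon$ and fixed confidence, the two terms are

$$\frac{\mathsf d_c\,\beta}{\varepsilon^2}\qquad\text{and}\qquad\frac{\mathsf d_h\,\beta+\mathsf d_c\,\beta^2}{\varepsilon^2},$$

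where $\mathsf d_h\le \mathsf d_c$ are two new combinatorial dimensions. Consequently, every class with a nonzero leading term saves the factor $\beta$ if and only if, dominated predictions aside, no label has two predictions of zero loss. For some natural losses, no class saves more than a constant factor in this term. We also treat noisy and partial feedback. If the loss has no redundant predictions and can be estimated from the feedback, the worst-case leading term of active learning is proportional to $\beta^2$, $\beta$ or $1$, according to an explicit criterion. The upper bounds rest on forecasts that are indistinguishable from the labels in *relative* error.

## 1 Introduction

An active learner receives unlabeled examples and pays only for the labels it requests. Whether this saves labels when nothing is assumed about the distribution has been studied since Balcan, Beygelzimer, and Langford (2006) and Kääriäinen (2006). For binary classification the question was settled by Hanneke (2025): the leading term always shrinks by a factor of the best risk in the class.

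A prediction problem, however, is specified by a loss as well as a class. Predictions may be short lists, rankings or grades. Mistakes may have unequal costs, and several answers may be acceptable at once. The binary argument relies on the fact that wherever two classifiers disagree, one of them is wrong, and many losses have no such property. This leads to the general form of the question:

> *For which losses and which concept classes is active learning better than passive learning, and by how much?*

We answer this question, at the level of the leading term, for all finite losses and all classes of finite Natarajan dimension. Binary classification turns out to be one extreme of the answer. If we merely add a third label, meaning "either answer is fine," we reach the other extreme, where no class gains more than a constant factor. In general the gain is governed by the ratio of two dimensions of the class.

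## 2 Background and Summary of the Main Result

A *finite loss* is a function $\ell:\mathcal A\times\mathcal Y\to[0,1]$, where the prediction set $\mathcal A$ and the label set $\mathcal Y$ are finite. Write $\ell_a=\ell(a,\cdot)$, and $\ell_\pi=\sum_a\pi(a)\ell_a$ for a distribution $\pi\in\Delta(\mathcal A)$. A *concept class* $\mathbb C$ is a nonempty set of functions $\mathcal X\to\mathcal A$. A *predictor* is a function $f:\mathcal X\to\Delta(\mathcal A)$. Its risk under a distribution $P$ on $\mathcal X\times\mathcal Y$ is $\mathrm{er}(f)=\mathbb E\,\ell_{f(X)}(Y)$.

A learner *succeeds* if, for every $P$ with $\inf_{h\in\mathbb C}\mathrm{er}(h)\le\beta$, with probability at least $1-\delta$ it returns a predictor of risk at most $\inf_{h\in\mathbb C}\mathrm{er}(h)+\varepsilon$. The *passive sample complexity* $\mathcal M_p=\mathcal M_p(\varepsilon,\delta;\beta,\mathbb C)$ is the least number of i.i.d. labeled examples with which some learner succeeds. An active learner sees the instances of an i.i.d. sample of any finite size it chooses, and requests their labels sequentially. The *query complexity* $\mathrm{QC}_a=\mathrm{QC}_a(\varepsilon,\delta;\beta,\mathbb C)$ is the least number of requests with which some active learner succeeds. We place no restriction on computation.

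For the binary 0–1 loss and VC dimension $\mathsf d$, the leading term of $\mathcal M_p$ is $\beta(\mathsf d+\log\frac1\delta)/\varepsilon^2$ (Hanneke, Larsen, and Zhivotovskiy, 2024). The leading term of $\mathrm{QC}_a$ is smaller by a factor $\beta$ (Hanneke, 2025). To our knowledge, neither term was known class by class for a general finite loss.

**Contributions of this work:** We show that both terms are controlled by two kinds of pairs of predictions. A pair is *contested* if, under some label distribution, both members are optimal although their realized losses can differ. Contested pairs are the source of the rate $1/\varepsilon^2$. A contested pair is *hidden* if some label gives both members zero loss.

A contest that is not hidden forces a constant risk wherever it takes place. Such contests are therefore confined to a region of probability $O(\beta)$, which an active learner can locate cheaply. A hidden contest can be spread over the entire instance space and settled by rare labels, so that choosing instances does not help. Our main theorem says that these two mechanisms account for the entire leading term.

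## 3 Main Results

A prediction $a$ is *optimal* for $p\in\Delta(\mathcal Y)$ if it minimizes $\langle p,\ell_a\rangle$ over $\mathcal A$.

**Definition 1.** A pair of predictions $a,a'$ is *contested* if both are optimal for some $p\in\Delta(\mathcal Y)$ with $\langle p,|\ell_a-\ell_{a'}|\rangle>0$. It is *hidden* if it is contested and $\ell_a(y)=\ell_{a'}(y)=0$ for some $y\in\mathcal Y$.

**Definition 2.** Concepts $(h_s)_{s\in\{+,-\}^k}$ *shatter* $x_1,\dots,x_k$ with pairs $a_i^+\ne a_i^-$ if $h_s(x_i)=a_i^{s_i}$ for all $s$ and $i$.

- The *Natarajan dimension* $\mathsf d$ is the largest $k$ for which members of $\mathbb C$ shatter $k$ points.
- The *hidden dimension* $\mathsf d_h$ is the largest such $k$ for which all the pairs are hidden.
- The *contested dimension* $\mathsf d_c$ is the largest such $k$ for which all the pairs are contested and all the $h_s$ have zero loss on one common example $(x_0,y_0)$, called an *anchor*.

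Each dimension is $0$ if no $k\ge1$ qualifies.

The anchor makes it possible for all the $h_s$ to have small risk at once. A hidden pair supplies its own anchor, so $\mathsf d_h\le\mathsf d_c\le\mathsf d$. Let $D_c=\mathsf d_c+\log\frac1\delta$ if $\mathsf d_c\ge1$, and $D_c=0$ otherwise. Define $D_h$ from $\mathsf d_h$ in the same way, and let

$$\Lambda=\mathsf d\log\tfrac1\varepsilon+\log\tfrac1\delta .$$

**Theorem 3.** *For every finite loss there are constants $c,C>0$ such that the following holds. For every class $\mathbb C$ with $\mathsf d<\infty$, all $\beta,\delta\in(0,c]$ and all $\varepsilon\in(0,c\beta]$,*

$$c\,\frac{\beta D_c}{\varepsilon^2}\ \le\ \mathcal M_p\ \le\ C\left(\frac{\beta D_c}{\varepsilon^2}+\frac\Lambda\varepsilon\right),$$

$$c\,\frac{\beta D_h+\beta^2D_c}{\varepsilon^2}\ \le\ \mathrm{QC}_a\ \le\ C\left(\frac{\beta D_h+\beta^2D_c}{\varepsilon^2}+\frac\Lambda\varepsilon\right).$$

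*One algorithm attains both upper bounds: the first bounds the number of examples it draws, and the second bounds the number it queries. It makes its queries in two batches.*

Say that a loss has *unique answers* if, for every label $y$, the set $\{\ell_a:\ell_a(y)=0\}$ is empty or has a least element in the pointwise order.

**Corollary 4.** *In the setting of Theorem 3, if $\mathsf d_c\ge1$, then for all sufficiently small $\varepsilon$,*

$$\frac{\mathrm{QC}_a}{\mathcal M_p}=\Theta\left(\beta+\frac{D_h}{D_c}\right).$$

*If the loss has unique answers, this ratio is $\Theta(\beta)$ for every such class. Otherwise it is $\Theta(1)$ for some class of each dimension $\mathsf d\ge1$.*

In the remaining case $\mathsf d_c=0$, even passive learning needs only $O(\Lambda/\varepsilon)$ examples.

**Examples:**

| Loss | Contested pairs | Hidden pairs |
|---|---|---|
| 0–1 loss | all | none |
| Absolute loss on a grid | all | none |
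| Squared loss on a grid | adjacent points | none |
| Lists of size $k<\lvert\mathcal Y\rvert$, with $\ell(a,y)=\mathbb 1[y\notin a]$ | all | intersecting lists |
| Sets $y\subseteq\mathcal A$ of acceptable answers, with $\ell(a,y)=\mathbb 1[a\notin y]$ | all | all |

Every finite metric has unique answers, as does every cost matrix that vanishes exactly on its diagonal. For these losses, active learning saves the factor $\beta$ on every class with $\mathsf d_c\ge1$. In the last row, and for lists with $k>|\mathcal Y|/2$, we have $\mathsf d_h=\mathsf d_c=\mathsf d$ for every class. There the leading term *never* improves by more than a constant factor.

**Scope:** The constants depend on the loss, and so on the sizes of $\mathcal A$ and $\mathcal Y$. We do not claim that the lower-order term is optimal for each class, although a term $\mathsf d/\varepsilon$ is necessary for some binary classes (Hanneke and Yang, 2015). For the binary 0–1 loss we recover the known leading terms. In that case Hanneke (2025) also obtains deterministic predictors, adaptivity to $\beta$ and a finer lower-order term.

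### 3.1 Noisy and Partial Feedback

Suppose now that labels are observed only through an *oracle*. For an example with label $y$, the oracle returns an answer $o$ from a finite set $\mathcal O$ with probability $\sigma_o(y)$. Each example yields at most one answer. This applies to passive and active learners alike, and risk is still measured against the true label.

For $S\subseteq\mathcal Y$, let $E_S\subseteq\mathbb R^{\mathcal Y}$ be the span of those vectors $\sigma_o$ that vanish on $S$. Let $S(a,a')=\{y:\ell_a(y)=\ell_{a'}(y)=0\}$. We call the loss and oracle *regular* if:

- $|\mathcal A|\ge2$ and the loss takes the value $0$;
- each prediction is the only optimal one for some label distribution;
- the loss can be estimated without bias, that is, $\ell_a\in E_\emptyset$ for all $a$.

**Definition 5.** A regular loss and oracle have *type 2* if $S(a,a')=\emptyset$ for all $a\ne a'$. Otherwise, they have *type 1* if $\ell_a-\ell_{a'}\in E_{S(a,a')}$ for all $a,a'$, and *type 0* if not.

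**Theorem 6.** *Fix a regular loss and oracle of type $\tau$. There are constants $c,C>0$ such that, for every class of Natarajan dimension $1\le\mathsf d<\infty$, all $\beta,\delta\in(0,c]$ and all $\varepsilon\in(0,c\beta]$,*

$$\mathrm{QC}_a\le C\left(\frac{\beta^{\tau}(\mathsf d+\log\frac1\delta)}{\varepsilon^2}+\frac\Lambda\varepsilon\right),\qquad \mathcal M_p\le C\left(\frac{\beta^{\min\{\tau,1\}}(\mathsf d+\log\frac1\delta)}{\varepsilon^2}+\frac\Lambda\varepsilon\right).$$

*For each $\mathsf d\ge1$ there is a class of that dimension for which both leading terms, with $c$ in place of $C$, are lower bounds.*

For worst-case classes, then, the loss alone decides whether active learning helps. When it does not help, the oracle decides whether a small $\beta$ is of any use. For example, the 0–1 loss has type 2 under every oracle with which it is regular. The list loss with $k\ge2$ has type 1 if the oracle names a uniformly random label and says whether it is the true one. It has type 0 if labels pass through an invertible noise matrix with positive entries.

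## 4 Algorithm and Outline of the Analysis

**Forecasts:** A *forecaster* $F$ assigns to each $x$ a random forecast $p\in\Delta(\mathcal Y)$. It defines two laws for the triple $z=(X,p,O)$. Under both, $X$ has its true marginal and $p\sim F(X)$. Under the *real* law $\mathbf P$, the answer $O$ is generated from the true label, which is independent of $p$ given $X$. Under the *simulated* law $\hat{\mathbf P}$, it is generated from a label drawn from $p$. In the setting of Theorem 3 the answer is the label itself. We write $\mathbf P\phi$ for the expectation of $\phi$.

**Lemma 7.** *Let $\Phi$ be a finite set of tests $\phi(x,p,o)\in[-1,1]$, and let $\gamma,\varepsilon,\delta\in(0,\frac12]$. From $O\big(\frac{1}{\gamma\varepsilon}\log\frac{|\Phi|}{\delta}\big)$ i.i.d. examples with their answers, one can construct a forecaster such that, with probability at least $1-\delta$,*

$$|\mathbf P\phi-\hat{\mathbf P}\phi|\le\gamma\,\hat{\mathbf P}|\phi|+\varepsilon\qquad\text{for all }\phi\in\Phi. \tag{1}$$

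We only need a *constant* $\gamma$, so the cost of the forecaster falls into the lower-order term.

**Repairs:** Let $B(p)=\min_a\langle p,\ell_a\rangle$. Let $\ell_0$ be the least positive difference between two elements of $\{0,1\}\cup\mathrm{range}(\ell)$. Fix the loss-dependent constants $\gamma,\kappa$ of Lemma 9 below, and define

$$\rho_p(a)=\max_{\pi\in\Delta(\mathcal A)}\Big\{\langle p,\ell_a-\ell_\pi\rangle-2\gamma\langle p,|\ell_a-\ell_\pi|\rangle\Big\}\ \ge0. \tag{2}$$

Let $\pi_p(a)$ be a maximizer, which we call the *repair* of $a$. The repair improves on $a$ by at least $\rho_p(a)$, even if each coordinate of $p$ is off by a factor $1\pm2\gamma$. We say that $a$ is *masked* at $(p,y)$ if $\rho_p(a)\ge\kappa\,p(y)$.

### 4.1 The Forecast-and-Repair Algorithm

Split the forecasts into $W_1=\{p:B(p)\ge\ell_0/(2|\mathcal Y|)\}$ and its complement $W_0$. For a concept $h$, for $j\in\{0,1\}$ and for $z=(x,p,y)$, let

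$$f_h^j(z)=\mathbb 1[p\in W_j]\,\ell_{h(x)}(y),\qquad r_h^j(z)=\mathbb 1[p\in W_j]\,\big(\ell_{h(x)}(y)-\ell_{\pi_p(h(x))}(y)\big),$$

$$M_h^j=\{z: p\in W_j\text{ and }h(x)\text{ is masked at }(p,y)\},\qquad U=\{z:p(y)\le2B(p)/\ell_0\}.$$

Thus $f_h^j$ is the loss of $h$ on $W_j$, and $r_h^j$ is the amount its repair saves there. Let

$$n_1=C\left(\frac{\beta D_c}{\varepsilon^2}+\frac\Lambda\varepsilon\right),\qquad n_0=C\left(\frac{\beta D_h}{\varepsilon^2}+\frac\Lambda\varepsilon\right).$$

> **Algorithm: Forecast-and-Repair.** Each step uses fresh examples.
>
> 1. Draw $C\Lambda/\varepsilon$ unlabeled examples. Let $\mathbb C_0\subseteq\mathbb C$ contain one concept for each pattern of predictions on them.
> 2. Query $C\Lambda/\varepsilon$ examples. Let $\mathbb C_1$ consist of the $h\in\mathbb C_0$ with empirical risk at most $4\beta$.
> 3. Query $C\Lambda/\varepsilon$ examples. Build the forecaster $F$ of Lemma 7 for the tests $\mathbb 1_U$, $f_h^j$, $r_h^j$, $|r_h^j|$ and $\mathbb 1_{M_h^j}$, where $h\in\mathbb C_1$ and $j\in\{0,1\}$.
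> 4. For $j=0,1$: draw $n_j$ examples, attach a forecast $p\sim F(X)$ to each, and query those with $p\in W_j$. Let $\hat h_j\in\mathbb C_1$ minimize the empirical mean of $f_h^j-\frac12r_h^j$.
> 5. Return the predictor that, given $x$, draws $p\sim F(x)$ and predicts according to $\pi_p(\hat h_j(x))$, where $j$ is the index with $p\in W_j$.

If $\mathbb C_1$ is empty or the query budget runs out, the algorithm returns an arbitrary predictor. Steps 2 and 3 form the first batch of queries, and Step 4 forms the second.

### 4.2 Principles and Outline of the Proof

**Locating the visible contests:** The best concept has real risk $O(\beta)$, so by (1) it has simulated risk $O(\beta)$. In the simulation, no prediction has conditional risk below $B(p)$. Hence $\mathbb E B(p)=O(\beta)$, and $W_1$ has probability $O(\beta)$. Only this fraction of the $n_1$ examples is queried, which gives the term $\beta^2D_c/\varepsilon^2$.

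**Why the smaller dimensions suffice:** A fact about the geometry of finite losses (Lemma 9) says that two unmasked predictions incurring different losses must be contested. On $W_0$ they must be hidden. Away from the masks, the losses of the concepts therefore behave like a class of dimension $O(\mathsf d_c)$ on $W_1$ and $O(\mathsf d_h)$ on $W_0$.

**Paying for the masks:** On the masks the class can have its full dimension $\mathsf d$. For each concept we therefore stop the chaining argument at the scale of that concept's own mask (Lemma 8). This leaves an error equal to a small multiple of $\mathbf P(M_h^j)$. By (1), the repair of $h$ saves a constant multiple of the same quantity, up to $O(\varepsilon)$. Step 4 credits each concept with half of its saving, while Step 5 applies the whole repair. One half covers the error in evaluating the best concept, and the other covers the error in evaluating the selected one.

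## 5 Conclusions and Summary of the Appendices

For a finite loss, active learning can reduce a nonzero leading term by at most a factor of order $\beta$. It achieves this reduction for all classes exactly when the loss has unique answers. In general, the part of the passive leading term that it cannot reduce is measured by the hidden dimension.

Appendix A discusses related work, and Appendix B lists conventions and standard tools. Appendix C constructs the forecaster, and Appendix D proves the concentration inequality with masks. Appendices E and F prove Theorem 3 and Corollary 4. Appendix G proves Theorem 6, and Appendix H states open questions.

## A Related Work

**Active learning:** The closest work is Hanneke (2025). From it we take the plan of isolating a region of probability $O(\beta)$, sampling that region heavily, and predicting improperly. That paper builds the region from pairwise disagreements of concepts, whereas we read it off a forecast. The lower bound of order $\beta^2/\varepsilon^2$ for binary classes is due to Kääriäinen (2006) and Beygelzimer, Dasgupta, and Langford (2009), and Appendix F adapts their construction. The latter paper and Krishnamurthy et al. (2019) give active learning bounds for other losses in terms of generalized disagreement coefficients.

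**Passive learning:** The sharp first-order leading term for binary classes is due to Hanneke, Larsen, and Zhivotovskiy (2024). Mathiasen, Qian, and Zhivotovskiy (2026) removed the logarithms from the lower-order term. Hopkins et al. (2022) study agnostic learnability under general losses. In multiclass learning with many labels, different dimensions govern the $1/\varepsilon^2$ and $1/\varepsilon$ terms (Cohen et al., 2025; Pabbaraju, 2026). That separation comes from the size of the label set, while ours comes from the geometry of a fixed loss. Theorem 6 is in the spirit of the classification of partial monitoring games (Bartók et al., 2014), from which we borrow the use of observability subspaces. Their classification concerns regret as a function of the horizon.

**Techniques:** Lemma 7 is a relative-error form of multicalibration and outcome indistinguishability (Hébert-Johnson et al., 2018; Dwork et al., 2021), whose use for loss minimization was developed by Gopalan et al. (2023). We prove it by the standard method of defensive forecasting (Sandroni, 2003; Vovk, Takemura, and Shafer, 2005). Paying for fluctuations with the gain of an improper predictor is an idea from Audibert (2007), Liang, Rakhlin, and Sridharan (2015), and Bousquet and Zhivotovskiy (2021). Masked functions resemble partial concepts (Alon et al., 2021). The packing step in Lemma 8 modifies an argument of Dudley (1978). Lemma 10 uses the counting method of Alon et al. (1997) and Mendelson and Vershynin (2003), and a statement of the same kind appears in Kerr and Li (2007).

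## B Additional Notation and Standard Tools

The letters $c,C$, and the constants in $O(\cdot)$, may change from line to line. Unless stated otherwise, they depend only on the loss and, where there is one, on the oracle. Logarithms are natural, and $K=|\mathcal A|$. We make the usual measurability assumptions on $\mathbb C$, which are needed only in Step 1. For a law $Q$, we write $Q_n$ for the empirical measure of $n$ i.i.d. draws.

**(T1) Bernstein's inequality.** If $|\psi|\le2$, then with probability at least $1-2e^{-t}$,

$$|(Q_n-Q)\psi|\le C\Big(\sqrt{t\,Q|\psi|/n}+t/n\Big).$$

Consequently, let $\Psi$ be a finite family of such functions, let $\eta\in(0,1]$, and let $n\ge\frac{C}{\eta\varepsilon}\log\frac{2|\Psi|}{\delta}$. Then with probability at least $1-\delta$, every $\psi\in\Psi$ satisfies $|(Q_n-Q)\psi|\le\eta\,Q|\psi|+\varepsilon$.

**(T2) Counting patterns.** On $m$ points, a set system of VC dimension at most $k$ has at most $\sum_{i\le k}\binom mi$ patterns (Sauer's lemma). A class of Natarajan dimension at most $k$ has at most $\sum_{i\le k}\binom miK^{2i}$ patterns (Haussler and Long, 1995). In both cases the logarithm of the count is at most $Ck\log(2+m/k)$. We interpret this expression as $0$ when $k=0$.

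**(T3) Nets.** For a set system of VC dimension $k$, with probability at least $1-\delta$, a sample of size $C(k\log\frac1\varepsilon+\log\frac1\delta)/\varepsilon$ meets every set of probability greater than $\varepsilon$ (Blumer et al., 1989).

**(T4) Divergences.** We have $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\mathrm{KL}\le\chi^2$. For every event $A$, we have $Q(A)+Q'(A^c)\ge\frac12e^{-\mathrm{KL}(Q\|Q')}$ (see Tsybakov, 2009).

## C Proof of Lemma 7: Forecasting with Relative Error

By splitting each test into its positive and negative parts and halving $\varepsilon$, we may assume that all tests take values in $[0,1]$. Let $T$ be the number of examples and let $\lambda=\gamma/8$. Let

$$\phi^\circ(x,p)=\sum_o\langle p,\sigma_o\rangle\,\phi(x,p,o)$$

be the simulated conditional mean of $\phi$. For $\zeta,\mu\in[0,1]$, put

$$e_\pm(\zeta,\mu)=\exp\big(\pm\lambda\zeta-(e^{\pm\lambda}-1)\mu\big)\le e.$$

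If $\zeta$ is random with mean $\mu$, then $\mathbb E\,e_\pm(\zeta,\mu)\le1$, by convexity of the exponential.

**Construction.** We process the examples in order. In round $t$ we draw a forecast $p_t\sim F_t(X_t)$, where $F_t$ depends only on earlier rounds and is defined below. Write $\phi_t=\phi(X_t,p_t,O_t)$ and $\phi_t^\circ=\phi^\circ(X_t,p_t)$, and let

$$Z_t=\sum_{\phi\in\Phi}\sum_{\pm}\prod_{i\le t}e_\pm(\phi_i,\phi^\circ_i).$$

Fix a finite $(1/T)$-net $\mathcal G$ of $\Delta(\mathcal Y)$ in the $L_1$ norm. Given the past and $X_t=x$, consider the following matrix game. One player picks $p\in\mathcal G$, the other picks the label $y$, and the payoff is the expectation of $Z_t/Z_{t-1}$ over the answer. Payoffs lie in $[0,e]$, and the mean payoff of $p$ against $y\sim p$ is at most $1$. Against any law of $y$, the nearest point of $\mathcal G$ therefore has mean payoff at most $1+e/T$.

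By the minimax theorem, some distribution $F_t(x)$ on $\mathcal G$ has mean payoff at most $1+e/T$ against every $y$. With this choice, $\mathbb EZ_T\le2e^e|\Phi|$. We output the uniform mixture $F$ of $F_1,\dots,F_T$.

**Analysis.** Let $\mathbb E_t$ denote expectation given the rounds before $t$. For a test $\phi$, set

$$a=\sum_t\phi_t,\qquad \hat a=\sum_t\phi^\circ_t,\qquad A=\sum_t\mathbb E_t\phi_t=T\,\mathbf P\phi,\qquad \hat A=\sum_t\mathbb E_t\phi_t^\circ=T\,\hat{\mathbf P}\phi .$$

The products $\prod_te_\pm(\phi_t,\mathbb E_t\phi_t)$ and $\prod_te_\pm(\phi^\circ_t,\mathbb E_t\phi^\circ_t)$ each have mean at most $1$. Add all of them to $Z_T$ and apply Markov's inequality. With probability at least $1-\delta$, every product in the resulting sum is at most $e^L$, where $L=\log(35|\Phi|/\delta)$. Since $e^{\pm\lambda}-1\le\pm\lambda+\lambda^2$, this gives

$$|a-\hat a|\le\lambda\hat a+\frac L\lambda,\qquad|a-A|\le\lambda A+\frac L\lambda,\qquad|\hat a-\hat A|\le\lambda\hat A+\frac L\lambda .$$

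Add these inequalities, and use $\hat a\le2\hat A+L/\lambda$ and $A\le\hat A+|A-\hat A|$. We obtain $(1-\lambda)|A-\hat A|\le4\lambda\hat A+4L/\lambda$, and hence $|A-\hat A|\le\gamma\hat A+64L/\gamma$. Taking $T\ge64L/(\gamma\varepsilon)$ proves (1). ∎

## D A Concentration Inequality with Masks

**Lemma 8.** *Let $Q$ be a probability measure and let $\mathcal F$ be a finite indexed family of functions with values in $[-1,1]$. Associate with each $f\in\mathcal F$ a set $M_f$, its mask. Let $k\ge0$ be an integer, $\Gamma\ge1$, $\eta,\varepsilon,\delta\in(0,\frac12]$ and $b\in[\varepsilon,1]$. Suppose that:*

1. *there is a set $U$ with $Q(U)\le b$ such that each $f$ vanishes outside $U\cup M_f$, and each mask has $Q(M_f)\le b/16$;*
2. *on any $m$ points, the members of $\mathcal F$ whose masks avoid all these points have at most $\exp(\Gamma k\log(2+m/k))$ distinct restrictions.*

*Let $D=k+\log\frac1\delta$ if $k\ge1$, and $D=0$ otherwise. There is a constant $C$, depending only on $\Gamma$ and $\eta$, such that if*

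$$n\ge C\left(\frac{bD}{\varepsilon^2}+\frac{k\log(1/\varepsilon)+\log(|\mathcal F|/\delta)}\varepsilon\right),$$

*then with probability at least $1-\delta$, all $f,g\in\mathcal F$ satisfy*

$$|(Q_n-Q)(f-g)|\le\eta\big(Q(M_f)+Q(M_g)\big)+\varepsilon .$$

**Proof.** By (T1), with probability at least $1-\delta/2$,

$$|(Q_n-Q)(f-g)|\le\frac\eta{32}Q(f\ne g)+\frac\varepsilon8\qquad\text{for all }f,g\in\mathcal F. \tag{3}$$

If $k=0$, condition 2 with $m=1$ gives $\{f\ne g\}\subseteq M_f\cup M_g$, and we are done. So let $k\ge1$.

Put $b_j=2^{-j}b$, and let $J\ge0$ be the first index with $b_J\le\varepsilon$. Let $\mathcal F_j=\{f:Q(M_f)\le b_j/16\}$, so that $\mathcal F_0=\mathcal F$. Let $\mathcal N_j$ be a maximal subset of $\mathcal F_j$ in which distinct members satisfy $Q(f\neq g)>b_j$.

*Packing.* We claim that $N=|\mathcal N_j|$ is at most $e^{Ck(j+1)}$. Assume $N\ge2$. Outside $U$, two members can differ only on their masks. They therefore differ on a subset of $U$ of measure at least $b_j/2$. In particular, $s=b_j/Q(U)$ lies in $[2^{-j},2]$. Under $Q(\cdot\mid U)$, two members differ with probability at least $s/2$, and each mask has probability at most $s/16\le1/8$.

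Draw $m=\lceil(4/s)\log N\rceil$ independent points from $Q(\cdot\mid U)$, and put $u=e^{-sm/8}$. Then $e^{-1/4}N^{-1/2}\le u\le N^{-1/2}$. The mask of a given member avoids all the points with probability at least $(1-s/16)^m\ge u$. That member agrees on all the points with some other member with probability at most $Nu^4\le uN^{-1/2}$. So the expected number of members that avoid their masks and have a restriction shared with no other member is at least

$$Nu\,(1-N^{-1/2})\ge\sqrt N/5.$$

By condition 2, the quantity $w=(\log N)/k$ satisfies $w/2\le\log5+\Gamma\log(3+2^{j+2}w)$. This implies $w\le C(j+1)$, as claimed.

*Chaining.* A link of level $0$ is a pair of members of $\mathcal N_0$. A link of level $j\in\{1,\dots,J\}$ is a pair in $\mathcal N_j\times\mathcal N_{j-1}$ with $Q(f\ne g)\le3b_j$. By condition 1, links of level $0$ also have $Q(f\neq g)\le3b_0$.

Apply (T1) to every link of level $j$, with $t_j=C(k(j+1)+\log\frac1\delta)$. The total failure probability is at most $\delta/2$. The assumption on $n$ gives $t_j/n\le\varepsilon/2\le b_j$. So each link of level $j$ has $|(Q_n-Q)(f-g)|\le C\sqrt{b_jt_j/n}$, and

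$$\sum_{j=0}^JC\sqrt{b_jt_j/n}\le C'\sqrt{bD/n}\le\varepsilon/8. \tag{4}$$

Given $f$, let $j(f)$ be the largest $j\le J$ with $f\in\mathcal F_j$. For each $j\le j(f)$, choose $f_j\in\mathcal N_j$ with $Q(f\ne f_j)\le b_j$. Consecutive $f_j$ form links. Moreover,

$$Q(f\ne f_{j(f)})\le b_{j(f)}\le32\,Q(M_f)+\varepsilon.$$

By (3), the deviation of $f-f_{j(f)}$ is at most $\eta Q(M_f)+\varepsilon/4$. Do the same for $g$, and join $f_0$ to $g_0$ by a link of level $0$. By (4), all the links together contribute at most $\varepsilon/4$. This proves the lemma. ∎

## E Proof of the Upper Bounds in Theorem 3

We begin with the geometry of the loss.

**Lemma 9.** *There are $\gamma\in(0,\frac1{16}]$ and $\kappa>0$, depending only on the loss, such that the following hold whenever $a$ and $a'$ are unmasked at $(p,y)$.*

1. *If $\ell_a(y)>0$, then $p(y)\le2B(p)/\ell_0$.*
2. *If $\ell_a(y)\ne\ell_{a'}(y)$, then the pair $a,a'$ is contested. If in addition $p\in W_0$, it is hidden.*

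**Proof.** For $q\in\mathbb R_+^{\mathcal Y}$, let $g_a(q)=\langle q,\ell_a\rangle-B(q)$. We first show that there is $H\ge1$ such that every pair that is not contested satisfies

$$\langle q,|\ell_a-\ell_{a'}|\rangle\le H\big(g_a(q)+g_{a'}(q)\big)\qquad\text{for all }q\in\mathbb R_+^{\mathcal Y}. \tag{5}$$

By homogeneity we may take $q\in\Delta(\mathcal Y)$. The simplex is covered by finitely many polytopes, on each of which one fixed prediction is optimal. On each polytope both sides of (5) are linear, so it suffices to check the vertices. If the right side vanishes at a vertex, then so does the left, since the pair is not contested. As there are finitely many vertices and pairs, some $H$ works.

Set $\gamma=1/(16H)$ and $\kappa=\ell_0/(6H)$. Taking $\pi$ in (2) to be optimal for $p$ gives

$$\rho_p(a)\ge\tfrac78\langle p,\ell_a\rangle-\tfrac98B(p).$$

Suppose that $a$ is unmasked at $(p,y)$, and that $y'$ is a label with $p(y')\ge p(y)$ and $\ell_a(y')>0$. Then $\frac78\ell_0p(y')-\frac98B(p)<\frac16\ell_0p(y')$, and so

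$$p(y')\le2B(p)/\ell_0. \tag{6}$$

The case $y'=y$ is claim 1.

For claim 2, let $\mathrm{Box}=\{q:|q(y')-p(y')|\le2\gamma p(y')\text{ for all }y'\}$. The expression in braces in (2) equals $\min_{q\in\mathrm{Box}}\langle q,\ell_a-\ell_\pi\rangle$. By the minimax theorem,

$$\rho_p(a)=\min_{q\in\mathrm{Box}}g_a(q).$$

Let $q$ and $q'$ attain this minimum for $a$ and $a'$ respectively, and put $V=\langle p,|\ell_a-\ell_{a'}|\rangle$. Then

$$g_{a'}(q)=\rho_p(a)+\langle q,\ell_{a'}-\ell_a\rangle\le\rho_p(a)+\langle q',\ell_{a'}-\ell_a\rangle+4\gamma V\le\rho_p(a)+\rho_p(a')+4\gamma V .$$

If the pair were not contested, (5) at $q$ would give

$$\tfrac78V\le H\big(2\rho_p(a)+\rho_p(a')\big)+\tfrac14V<3H\kappa\,p(y)+\tfrac14V .$$

This implies $V<\ell_0\,p(y)$, contradicting $\ell_a(y)\ne\ell_{a'}(y)$. So the pair is contested.

Finally, let $p\in W_0$ and let $y'$ be a most likely label under $p$. Then $p(y')\ge1/|\mathcal Y|>2B(p)/\ell_0$. By (6), both $a$ and $a'$ have zero loss on $y'$, so the pair is hidden. ∎

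The next lemma passes from shattering with sets of predictions to shattering with pairs.

**Lemma 10.** *Let $n\ge1$. For $i\le n$, let $x_i\in\mathcal X$ and let $A_i^+,A_i^-\subseteq\mathcal A$ be disjoint. Suppose that for every $s\in\{+,-\}^n$ there is a concept $h_s$ with $h_s(x_i)\in A_i^{s_i}$ for all $i$. Then some of these concepts shatter at least $cn$ of the points, with pairs taken from $A_i^+\times A_i^-$. The constant $c>0$ depends only on $K$.*

**Proof.** A *configuration* is a set $I\subseteq\{1,\dots,n\}$ together with a pair from $A_i^+\times A_i^-$ for each $i\in I$. For nonempty $G\subseteq\{+,-\}^n$, let $t(G)\ge1$ count the configurations shattered by members of $\{h_s:s\in G\}$, including the empty configuration.

Suppose that for some $i$ and some $(a^+,a^-)\in A_i^+\times A_i^-$, both sets $G^\pm=\{s\in G:h_s(x_i)=a^\pm\}$ are nonempty. A configuration counted by $t(G^+)$ or $t(G^-)$ does not involve $i$, and it is counted by $t(G)$. If it is counted by both, then its extension by $i$ and $(a^+,a^-)$ is also counted by $t(G)$. Hence

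$$t(G)\ge t(G^+)+t(G^-).$$

If $|G|\ge2^{n/2}$, then by subadditivity of entropy, some coordinate of a uniform element of $G$ has entropy at least half a bit. Both signs have frequency at least $1/10$ in that coordinate. We can therefore choose $a^\pm$ so that $|G^\pm|\ge|G|/(10K)$. By induction on $j\ge1$, it follows that $|G|\ge2^{n/2}(10K)^{j-1}$ implies $t(G)\ge2^j$.

For the whole cube, this gives $t\ge2$ and $\log_2t\ge n/(2\log_2(10K))$. So the largest shattered configuration has some size $k\ge1$, and

$$t\le\sum_{i\le k}\binom niK^{2i}\le(eK^2n/k)^k.$$

Thus $n/k\le2\log_2(10K)\log_2(eK^2n/k)$, which bounds $n/k$ in terms of $K$. ∎

**Lemma 11.** *Suppose that every member of $\mathbb C_1$ has risk less than $\ell_0/2$. Then the family $\{f_h^j:h\in\mathbb C_1\}$, with masks $M_h^j$, satisfies condition 2 of Lemma 8. One may take $k=\mathsf d_h$ for $j=0$ and $k=\mathsf d_c$ for $j=1$, with $\Gamma$ depending only on the loss.*

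**Proof.** Fix points $(x_i,p_i,y_i)$ for $i\le m$, and consider the concepts in $\mathbb C_1$ whose masks avoid them. For each label $y$ and each loss value $u$, these concepts define a system of sets

$$\{i:\ p_i\in W_j,\ y_i=y,\ \ell_{h(x_i)}(y)=u\}.$$

Taken over all $(y,u)$, these sets determine the restriction of $f_h^j$. At most $K|\mathcal Y|$ choices of $(y,u)$ matter. By (T2), it suffices to show that each system has VC dimension at most $Ck$.

Suppose that one system shatters $n\ge1$ indices. For each of these indices $i$, consider the predictions that are unmasked at $(p_i,y)$. Let $A_i^+$ consist of those with loss $u$ on $y$, and let $A_i^-$ consist of the rest. By Lemma 9, every pair in $A_i^+\times A_i^-$ is contested, and is hidden if $j=0$. By Lemma 10, members $h_s$ of $\mathbb C_1$ shatter $n'\ge cn$ points with such pairs. For $j=0$ this gives $cn\le\mathsf d_h$.

For $j=1$ we also need an anchor. Each $h_s$ has positive loss with probability less than $1/2$. By averaging, there is an example $(x_0,y_0)$ on which more than $2^{n'-1}$ of the $h_s$ have zero loss. By Sauer's lemma, their sign vectors shatter at least $n'/2$ coordinates. Hence $cn/2\le\mathsf d_c$. ∎

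**Proof of the upper bounds.** If $\mathsf d=0$, the class has a single member and there is nothing to prove. Otherwise, we show that the excess risk is $O(\varepsilon)$ with probability $1-O(\delta)$. Rescaling $\varepsilon$ and $\delta$ then changes the bounds only by constant factors.

*Steps 1 and 2.* By (T2), the sets $\{h\ne h'\}$ with $h,h'\in\mathbb C$ form a system of VC dimension $O(\mathsf d)$. By (T3), every concept differs from its representative in $\mathbb C_0$ with probability at most $\varepsilon$. So a risk minimizer $h^\star$ in $\mathbb C_0$ satisfies

$$\mathrm{er}(h^\star)\le\inf_{h\in\mathbb C}\mathrm{er}(h)+\varepsilon\le2\beta.$$

Also, (T2) gives $\log|\mathbb C_0|\le C\mathsf d\log(2+C\Lambda/(\varepsilon\mathsf d))=O(\Lambda)$. By (T1) with $\eta=1/2$, we have $h^\star\in\mathbb C_1$, and every $h\in\mathbb C_1$ has $\mathrm{er}(h)\le10\beta<\ell_0/2$.

*Step 3.* There are $O(|\mathbb C_0|)$ tests, so Lemma 7 applies. Assume that (1) holds. A nonnegative test then satisfies $\mathbf P\phi\le2\hat{\mathbf P}\phi+\varepsilon$ and $\hat{\mathbf P}\phi\le2\mathbf P\phi+2\varepsilon$. Hence

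$$\mathbb EB(p)\le\hat{\mathbf P}(f^0_{h^\star}+f^1_{h^\star})=O(\beta).$$

By the definition of $U$, we have $\hat{\mathbf P}(U)\le2|\mathcal Y|\,\mathbb EB(p)/\ell_0$. Together with Markov's inequality, this gives

$$\mathbf P(U)=O(\beta),\qquad\mathbf P(p\in W_1)=O(\beta). \tag{7}$$

Fix $j$ and drop it from the notation. For $h\in\mathbb C_1$, let $\rho(h)=\mathbb E\big[\mathbb 1[p\in W]\,\rho_p(h(X))\big]$. The definitions of the repair and of the mask give

$$\hat{\mathbf P}r_h=\rho(h)+2\gamma\hat{\mathbf P}|r_h|,\qquad\hat{\mathbf P}(M_h)\le|\mathcal Y|\,\rho(h)/\kappa .$$

By (1), the first identity implies $\rho(h)+\gamma\hat{\mathbf P}|r_h|\le\mathbf Pr_h+\varepsilon$. With $C_1=2|\mathcal Y|/\kappa+2/\gamma$, we conclude that

$$\mathbf P(M_h)+\mathbf P|r_h|\le2\hat{\mathbf P}(M_h)+2\hat{\mathbf P}|r_h|+2\varepsilon\le C_1(\mathbf Pr_h+2\varepsilon). \tag{8}$$

Since $\mathbf Pr_h\le\mathrm{er}(h)\le10\beta$, this also shows that $\mathbf P(M_h)=O(\beta)$.

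*Step 4.* By Lemma 9, $f_h$ vanishes outside $U\cup M_h$. By (7), (8) and Lemma 11, the hypotheses of Lemma 8 hold with $Q=\mathbf P$, $b=C\beta\le1$ and $n=n_j$. Take $\eta=1/(2C_1)$. Apply Lemma 8 to the functions $f_h$, and apply (T1) to the functions $r_h$. Write $\psi_h=f_h-\frac12r_h$. Then, for all $h\in\mathbb C_1$,

$$\begin{aligned}(\mathbf P-\mathbf P_n)(\psi_h-\psi_{h^\star})&\le\eta\big(\mathbf P(M_h)+\mathbf P|r_h|+\mathbf P(M_{h^\star})+\mathbf P|r_{h^\star}|\big)+2\varepsilon\\&\le\tfrac12\mathbf P(r_h+r_{h^\star})+4\varepsilon,\end{aligned}$$

where the last step uses (8). The selected concept $\hat h$ has $\mathbf P_n(\psi_{\hat h}-\psi_{h^\star})\le0$. Therefore

$$\mathbf P(f_{\hat h}-r_{\hat h})-\mathbf Pf_{h^\star}=\mathbf P(\psi_{\hat h}-\psi_{h^\star})-\tfrac12\mathbf P(r_{\hat h}+r_{h^\star})\le4\varepsilon .$$

The quantity $\mathbf P(f_{\hat h}-r_{\hat h})$ is the risk that the returned predictor incurs on $W_j$. Summing over $j$, its total risk is at most $\mathrm{er}(h^\star)+8\varepsilon$.

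*Counting.* The algorithm draws $O(\Lambda/\varepsilon)+n_0+n_1=O(n_1)$ examples. A passive learner can run it by ignoring the labels it does not request, which proves the bound on $\mathcal M_p$. By (7) and (T1), with probability at least $1-\delta$ only $O(\beta n_1)$ of the $n_1$ examples have forecasts in $W_1$. So the number of queries is $O(\Lambda/\varepsilon+n_0+\beta n_1)$, which proves the bound on $\mathrm{QC}_a$. ∎

## F Lower Bounds and Proof of Corollary 4

The following form of Assouad's method applies to an arbitrary oracle.

**Lemma 12.** *Suppose that concepts $h_s\in\mathbb C$ shatter $x_1,\dots,x_k$ with pairs $a_i^\pm$, where $k\ge1$. Let $w\in(0,1]$, and if $w<1$ suppose that the $h_s$ have an anchor $(x_0,y_0)$. Put $\theta=8\varepsilon/w$. Suppose that for each $i$ there are $p_i\in\Delta(\mathcal Y)$ and $v_i\in\mathbb R^{\mathcal Y}$ such that:*

1. *both $a_i^+$ and $a_i^-$ are optimal for $p_i$;*
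2. *$\langle v_i,\ell_{a_i^-}-\ell_{a_i^+}\rangle=1$ and $\|v_i\|_1\le R$;*
3. *the vectors $p_i^\pm=p_i\pm\theta v_i$ are distributions, and $w\langle p_i^\pm,\ell_{a_i^\pm}\rangle\le\beta$;*
4. *the laws of the answer under $p_i^+$ and $p_i^-$ have KL divergence at most $\iota$, in either order.*

*Then, for $\delta\le1/(16R)$ and a universal constant $c>0$,*

$$\mathrm{QC}_a\ge\frac{c\,(k+\log\frac1\delta)}{R^2\iota},\qquad\mathcal M_p\ge\frac{c\,(k+\log\frac1\delta)}{R^2w\,\iota}.$$

**Proof.** Condition 2 forces $R\ge1$. For $s\in\{+,-\}^k$, let $P_s$ produce the anchor with probability $1-w$. With the remaining probability, it produces a uniformly random $x_i$ with a label drawn from $p_i^{s_i}$. Under $P_s$, the concept $h_s$ has risk at most $\beta$.

For the learner's output $f$, define $e_i(\pm)=\pm\langle v_i,\ell_{f(x_i)}-\ell_{a_i^\pm}\rangle$. Then $e_i(+)+e_i(-)=1$ and $|e_i(\pm)|\le R$. By condition 1, and since $h_s$ has zero loss on the anchor,

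$$\mathrm{er}(f)-\mathrm{er}(h_s)\ge w\theta Z=8\varepsilon Z,\qquad\text{where }Z=\frac1k\sum_ie_i(s_i).$$

So the learner fails whenever $Z>1/8$.

Let $\mathbb P_s$ be the law of the learner's transcript under $P_s$, and let $s^i$ denote $s$ with coordinate $i$ flipped. The marginal on $\mathcal X$ does not depend on $s$, and only answers at $x_i$ depend on $s_i$. By the chain rule, a learner that uses $n$ answers satisfies

$$\sum_i\mathrm{KL}(\mathbb P_s\|\mathbb P_{s^i})\le I,$$

where $I=n\iota$ if it is active and $I=nw\iota$ if it is passive. If $x_0$ equals some $x_i$, the same bounds hold by convexity of the divergence.

Draw $s$ uniformly. Pairing $s$ with $s^i$, and then using (T4) and Jensen's inequality,

$$\mathbb EZ\ge\frac12-\frac Rk\sum_i\mathbb E_s\,\mathrm{TV}(\mathbb P_s,\mathbb P_{s^i})\ge\frac12-R\sqrt{\frac I{2k}} .$$

If $I\le k/(8R^2)$, then $\mathbb EZ\ge1/4$. Since $Z\le R$, it follows that $\Pr(Z>1/8)\ge1/(8R)>\delta$. So success requires $I>k/(8R^2)$.

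Now repeat the construction using only the point $x_1$. The events $e_1(+)\le1/8$ and $e_1(-)\le1/8$ are disjoint. By (T4), success requires $2\delta\ge\frac12e^{-I}$, and hence $I\ge\frac12\log\frac1\delta$. The two requirements together prove the lemma. ∎

**Proof of the lower bounds in Theorem 3.** For each contested pair $a^\pm$, fix a distribution $p$ as in Definition 1. Put $\xi=\ell_{a^-}-\ell_{a^+}$ and

$$v(y)=\frac{p(y)\,\xi(y)}{\langle p,\xi^2\rangle}.$$

Since both predictions are optimal, $\langle p,\xi\rangle=0$, and so the entries of $v$ sum to zero. Also $\langle v,\xi\rangle=1$, and $|v(y)|\le Rp(y)$ for a loss-dependent constant $R$. For $0\le t\le1/(2R)$, the vectors $p\pm tv$ are therefore distributions. By (T4), their KL divergence in either order is at most $8R^2t^2$.

If $\mathsf d_c\ge1$, apply Lemma 12 to a witness of $\mathsf d_c$, with $w=\beta$ and with the $p$ and $v$ of each pair. Here $\theta=8\varepsilon/\beta$ and $\iota=O(\varepsilon^2/\beta^2)$. This gives $\mathrm{QC}_a\ge c\beta^2D_c/\varepsilon^2$ and $\mathcal M_p\ge c\beta D_c/\varepsilon^2$.

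If $\mathsf d_h\ge1$, apply the lemma to a witness of $\mathsf d_h$, with $w=1$ and the same vectors $v$. Let $\mathbf e_i$ be the point mass on a label where the $i$th pair has zero loss, and take $p_i=(1-\beta)\mathbf e_i+\beta p$. Both predictions are optimal for each component of $p_i$, and so for $p_i$ itself. Moreover,

$$p_i^\pm=(1-\beta)\mathbf e_i+\beta\big(p\pm(8\varepsilon/\beta)v\big).$$

Thus condition 3 holds, and convexity gives $\iota=O(\varepsilon^2/\beta)$. Hence $\mathrm{QC}_a\ge c\beta D_h/\varepsilon^2$. ∎

The next lemma produces ties between predictions. For $S\subseteq\mathcal Y$, let $\mathcal A_S$ be the set of predictions whose loss vanishes on $S$. Call $a\in\mathcal A_S$ a *$q$-minimizer* if it minimizes $\langle q,\ell_a\rangle$ over $\mathcal A_S$.

**Lemma 13.** *Let $\mathcal A_S\neq\emptyset$, and let $E$ be a subspace of $\mathbb R^{\mathcal Y}$. Suppose that, as $q$ ranges over the distributions of full support, the loss vectors of the $q$-minimizers meet at least two cosets of $E$. Then some $q$ of full support has $q$-minimizers $a^\pm$ with $\ell_{a^-}-\ell_{a^+}\notin E$. If $S\ne\emptyset$, both are optimal for $(1-t)\,\mathrm{Unif}(S)+tq$ whenever $0\le t\le\ell_0/(2|\mathcal Y|)$.*

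**Proof.** For each coset, consider the set of full-support $q$ that have a minimizer whose loss vector lies in that coset. These sets are relatively closed, finitely many of them are nonempty, and they cover a connected space. At least two are nonempty, so two of them intersect. This proves the first claim.

Under the stated mixture, $a^+$ and $a^-$ are best in $\mathcal A_S$ and have risk at most $t$. Every prediction outside $\mathcal A_S$ has risk at least $(1-t)\ell_0/|\mathcal Y|\ge t$. ∎

**Proof of Corollary 4.** The formula for the ratio follows from Theorem 3, since $\varepsilon\Lambda\to0$ as $\varepsilon\to0$.

Suppose that the loss has unique answers. Let $a,a'$ both have zero loss on $y$, and let both be optimal for $p$. Let $\ell_{a_0}$ be the least loss vector that vanishes at $y$. Then $\ell_{a_0}\le\ell_a$, and the optimality of $a$ forces equality on the support of $p$. The same holds for $a'$, so $\ell_a=\ell_{a'}$ on that support. Hence no pair is hidden, and $D_h=0$ for every class.

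Conversely, suppose that the loss vectors vanishing at some $y$ form a nonempty set with no least element. A single vector that is a minimizer for every full-support $q$ would be a least element, by continuity. So Lemma 13 applies with $S=\{y\}$ and $E=\{0\}$, and taking $t>0$ yields a hidden pair $a^\pm$. The class of all functions from $\mathsf d$ points to $\{a^+,a^-\}$ has $\mathsf d_h=\mathsf d_c=\mathsf d$. ∎

## G Proof of Theorem 6: General Oracles

**Upper bounds.** As before, it suffices to obtain excess risk $O(\varepsilon)$ with probability $1-O(\delta)$. Construct $\mathbb C_0$ as in Step 1, and define $h^\star$ as in Appendix E.

For each $a,a'$, fix a function $u_{a,a'}:\mathcal O\to\mathbb R$ with

$$\sum_ou_{a,a'}(o)\,\sigma_o=\ell_a-\ell_{a'},$$

taking $u_{a,a}=0$. In types 1 and 2, choose it so that $u_{a,a'}(o)=0$ unless $\sigma_o$ vanishes on $S(a,a')$. Let $R\ge1$ bound all these functions in absolute value. We apply Lemmas 7 and 8 after dividing the functions and $\varepsilon$ by $R$.

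*Type 0.* Fix $a_1\in\mathcal A$, and minimize the empirical mean of $u_{h(X),a_1}(O)$ over $h\in\mathbb C_0$. By (T2), Lemma 8 applies with empty masks, $b=1$ and $k=\mathsf d$. This gives both bounds.

*Types 1 and 2.* Put $\gamma=\ell_0/(12R)$, and let $\hat a(p)$ be a prediction that is optimal for $p$. For $a\in\mathcal A$, define $\bar a(p)=a$ if

$$\sum_o\langle p,\sigma_o\rangle\,\big(u_{a,\hat a(p)}(o)-\gamma|u_{a,\hat a(p)}(o)|\big)\le0, \tag{9}$$

and $\bar a(p)=\hat a(p)$ otherwise. For a concept $h$, let $\bar h(x,p)$ be the result of applying this map to $h(x)$.

For any rule $\omega(x,p)\in\mathcal A$, write $u_\omega(x,p,o)=u_{\omega(x,p),\hat a(p)}(o)$. Apply Lemma 7 to the tests

$$u_h,\quad|u_h|,\quad u_h-u_{\bar h},\quad u_{\bar a},\quad|u_{\bar a}|\qquad(h\in\mathbb C_0,\ a\in\mathcal A).$$

Together with the forecaster, each rule defines a predictor, and $\mathbf Pu_\omega=\mathrm{er}(\omega)-\mathrm{er}(\hat a)$. If $u_\omega\ne0$, then almost surely the true label lies outside $S(\omega,\hat a)$, so one of the two predictions has positive loss. Hence

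$$\mathbf P(u_\omega\ne0)\le\big(\mathrm{er}(\omega)+\mathrm{er}(\hat a)\big)/\ell_0. \tag{10}$$

Whenever $|u_\omega|$ is a test, (1) and (10) give

$$\gamma\hat{\mathbf P}|u_\omega|\le\tfrac16\big(\mathrm{er}(\omega)+\mathrm{er}(\hat a)\big)+\varepsilon. \tag{11}$$

We draw three conclusions.

1. Since $\hat a$ is optimal in the simulation, $\hat{\mathbf P}u_{h^\star}\ge0$. By (1) and (11),
$$\mathrm{er}(\hat a)-\mathrm{er}(h^\star)\le\tfrac16\big(\mathrm{er}(h^\star)+\mathrm{er}(\hat a)\big)+2\varepsilon.$$
So $\mathrm{er}(\hat a)=O(\beta)$.

2. By (9), $\hat{\mathbf P}u_{\bar a}\le\gamma\hat{\mathbf P}|u_{\bar a}|$. By (1) and (11),
$$\mathrm{er}(\bar a)-\mathrm{er}(\hat a)\le\tfrac13\big(\mathrm{er}(\bar a)+\mathrm{er}(\hat a)\big)+3\varepsilon.$$
So $\mathrm{er}(\bar a)=O(\beta)$ for every $a\in\mathcal A$.

3. The test $\phi=u_h-u_{\bar h}$ equals $u_h$ where (9) fails for $h(x)$, and is zero elsewhere. Thus $\hat{\mathbf P}\phi\ge\gamma\hat{\mathbf P}|\phi|$. By (1), $\mathrm{er}(\bar h)\le\mathrm{er}(h)+\varepsilon$ for every $h\in\mathbb C_0$.

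Every $u_{\bar h}$ vanishes outside $\bigcup_a\{u_{\bar a}\ne0\}$. This set has probability $O(\beta)$, by (10) and the first two conclusions. The values of $u_{\bar h}$ on a sample are determined by those of $h$. So Lemma 8 applies with empty masks, $b=O(\beta)$ and $k=\mathsf d$.

Draw $n=C\big(\beta(\mathsf d+\log\frac1\delta)/\varepsilon^2+\Lambda/\varepsilon\big)$ fresh examples with forecasts. Return the rule $\bar h$ that minimizes $\mathbf P_nu_{\bar h}$ over $h\in\mathbb C_0$. By Lemma 8 and the third conclusion, its risk is at most $\mathrm{er}(h^\star)+2\varepsilon$. This proves the passive bound for types 1 and 2, and the active bound for type 1.

In type 2, the learner queries an example only if $\bar a(p)\ne\hat a(p)$ for some $a$, since otherwise every $u_{\bar h}$ is zero. Two distinct predictions never both have zero loss. So this event has probability at most

$$\sum_a\big(\mathrm{er}(\bar a)+\mathrm{er}(\hat a)\big)/\ell_0=O(\beta).$$

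By (T1), only $O(\beta n)$ of the $n$ examples are queried, with probability at least $1-\delta$.

**Lower bounds.** Given a pair $a^\pm$, we use the class of all functions from $\mathsf d$ points to $\{a^+,a^-\}$. We add one further point, on which all concepts make the same prediction, chosen to have zero loss on some label. This point provides an anchor.

Answers can be simulated from labels, so the lower bounds of Theorem 3 hold under every oracle. Also, by regularity and continuity, each prediction is the only optimal one for some distribution of full support.

*Type 2.* Lemma 13 with $S=\emptyset$ and $E=\{0\}$ gives a contested pair. The resulting class has $\mathsf d_c=\mathsf d$, and Theorem 3 gives both bounds.

*Type 1.* Two predictions have zero loss on a common label $y$. Lemma 13 with $S=\{y\}$ and $E=\{0\}$ gives a hidden pair. The resulting class has $\mathsf d_h=\mathsf d$, and Theorem 3 again gives both bounds.

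*Type 0.* Take $a,a'$ with $\ell_a-\ell_{a'}\notin E_S$, where $S=S(a,a')$. The set $S$ is nonempty, because $\ell_a-\ell_{a'}\in E_\emptyset$. Lemma 13 with $E=E_S$ gives a full-support $q$ and predictions $a^\pm\in\mathcal A_S$ with $\xi=\ell_{a^-}-\ell_{a^+}\notin E_S$. Both predictions are optimal for

$$p=(1-\beta/2)\,\mathrm{Unif}(S)+(\beta/2)\,q.$$

Choose $v$ orthogonal to $E_S$ with $\langle v,\xi\rangle=1$. The vector $\xi$ and all members of $E_S$ vanish on $S$. We may therefore change one coordinate of $v$ in $S$ to make its entries sum to zero, without affecting either property. Neither $q$ nor $v$ depends on $\beta$ or $\varepsilon$.

For $\varepsilon\le c\beta$, the vectors $p\pm8\varepsilon v$ are distributions, and $a^\pm$ have risk at most $\beta$ under them. An answer $o$ for which $\sigma_o$ vanishes on $S$ has the same probability under both. Every other answer has probability at least a constant under both, and its two probabilities differ by $O(\varepsilon)$. By (T4), the KL divergence between the two answer laws is $O(\varepsilon^2)$. Lemma 12 with $w=1$ now gives

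$$\mathcal M_p\ge\mathrm{QC}_a\ge c\,(\mathsf d+\log\tfrac1\delta)/\varepsilon^2. \qquad ∎$$

## H Future Directions

**Class-by-class bounds for general oracles:** The lower bounds of Theorem 6 hold for worst-case classes. Is there an analogue of Theorem 3 for every oracle, with a third dimension as the coefficient of $\beta^0$?

**Deterministic predictors:** Both the forecasts and the repairs are randomized. For which losses does Theorem 3 remain true when predictors must be deterministic?

**Large label sets:** Our constants depend on the loss through its alphabet sizes, through $\ell_0$, and through the constant in (5). Finding the optimal dependence on the number of labels, for instance for list prediction or ranking, requires further work.
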